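# THE RADIUS OF A SPHERE FROM MANY GEODESIC DISTANCES: UNIQUENESS AND RESONANCE IN FIXED DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for representing data on a sphere often treat the radius as an unknown. We study whether a complete table of exact geodesic distances determines that unknown when the dimension $d$ of the sphere is fixed. No genericity is assumed. We prove that there is a number $N(d)$ with the following property. If at least $N(d)$ points, not isometric to a subset of a line, embed in $d$-dimensional space forms of more than one curvature, then all of those space forms are spheres, and their radii belong to $\{R,R/2,\ldots,R/(2d)\}$ for some $R>0$. The exception does occur: one circle can lie on $d$-spheres of all the radii $R,R/2,\ldots,R/\lfloor d/2\rfloor$. For $d=2$ there is no exception, and five points are enough. For $d\ge3$ we obtain no explicit value of $N(d)$.

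**Key words.** Spherical multidimensional scaling, Geodesic distance, Unknown radius, Space form, Chebyshev polynomial, O-minimality.

**AMS subject classifications.** 51K05, 53C40, 03C64, 91C15

## 1. Introduction

This paper concerns the recovery of a sphere from the distances among points lying on it. The data are the pairwise geodesic distances. The dimension $d$ of the sphere is prescribed, while its radius and the positions of the points are unknown. We also admit Euclidean and hyperbolic spaces, so that the unknown is a real curvature $\kappa$. The question is whether two different curvatures can both fit a large data set exactly.

Spherical multidimensional scaling has been developed by Cox and Cox [7], de Leeuw and Mair [8] and others; see Coda and Arias-Castro [6] for a recent account. Methods for choosing the curvature from data appear in [12, 13, 19]. Our starting point is the work of Bai, Qi and Xiu [2], who fit a sphere of unknown radius under a rank constraint. Their model uses chordal distances. To apply it to geodesic distances among 30 cities, they first convert arcs to chords, using the known radius of the Earth. Without such outside information, the radius has to be determined by the geodesic distances themselves.

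For a given curvature, embeddability is decided by a matrix test going back to Schoenberg [16]. For unknown curvature, the classical results concern few points. Wald [18] and Berestovskii [3] studied quadruples, which can lie on surfaces of two different constant curvatures. Liberti, Swirszcz and Lavor [11] extended a theorem of Gödel on placing a simplex on a sphere. Nixon, Schulze, Tanigawa and Whiteley [14] studied the local rigidity of generic frameworks on spheres of variable radius. We know of no earlier uniqueness theorem for arbitrary large configurations in a general fixed dimension.

One might expect that enough points, not all on a geodesic, always determine the radius. The identity

$$2\Big(\frac{2+\cos t}{3}\Big)^2-1=\frac{8\cos t+\cos 2t}{9} \tag{1}$$

shows otherwise. It says that a whole parallel of the unit 2-sphere, with its great-circle distances, is isometric to a closed curve on a 3-sphere of radius $1/2$. We call a coincidence between commensurable radii a *resonance*. Our main theorem states that, for sufficiently many points not isometric to a subset of a line, resonances of order at most $2d$ are the only ambiguity. In particular, such a set cannot be both spherical and Euclidean in dimension $d$, and it cannot have two hyperbolic curvatures.

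The closest analogue known to us is in Kähler geometry. Following Calabi [4], Umehara [17] proved that finite-dimensional complex space forms with curvatures of different signs have no common Kähler submanifold. Rational ratios of curvatures appear in the projective case [5]. Those results concern holomorphic maps preserving a Riemannian metric. Here the maps preserve ambient distances and may be defined only on a finite set.

Sect. 2 states the results. Sect. 3 uses comparison geometry to settle the case $d=2$ and to bound the dimension of ambiguous sets. Sect. 4 is the core of the paper and treats analytic arcs. There Ax's theorem [1] makes the curvatures commensurable, a count of zeros and poles bounds the order of resonance, and a signature argument excludes hyperbolic space. Sect. 5 passes from arcs to finite sets. Sect. 6 gives the examples, and Sect. 7 lists what remains open.

**Notation.** Distances are denoted by $\delta$. The Chebyshev polynomials are defined by $T_p(\cos t)=\cos pt$ and $U_{p-1}(\cos t)\sin t=\sin pt$. For $\kappa<0$ we take $\sqrt\kappa=\mathrm i\sqrt{-\kappa}$. Let

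$$\mathrm{sn}_\kappa(t):=\frac{\sin(\sqrt\kappa\,t)}{\sqrt\kappa},\qquad \mathrm{ct}_\kappa:=\frac{\mathrm{sn}_\kappa'}{\mathrm{sn}_\kappa},\qquad \mathrm{md}_\kappa(t):=\int_0^t\mathrm{sn}_\kappa ,$$

with $\mathrm{sn}_0(t)=t$. An *analytic arc* is a real analytic embedding of an open interval. A point counts as a connected manifold of dimension zero.

## 2. The Embedding Problem with Unknown Radius

We first fix the models and the tools, and then state the results.

### 2.1. Background

**(a) Space forms.** Let $M_\kappa^d$ be the $d$-dimensional sphere, Euclidean space or hyperbolic space of curvature $\kappa$, with its geodesic distance. For $\kappa\neq0$ we represent its points by vectors $x\in\mathbb R^{d+1}$ with $\langle x,x\rangle=1$. The form is Euclidean when $\kappa>0$. When $\kappa<0$ it has signature $(+,-,\ldots,-)$ and one sheet of the hyperboloid is used. In both cases

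$$\langle x,y\rangle=\cos\big(\sqrt\kappa\,\delta(x,y)\big). \tag{2}$$

The form is extended bilinearly to complex vectors. For a metric space $X$, define

$$K_d(X):=\{\kappa\in\mathbb R:\ X\text{ embeds isometrically in }M^d_\kappa\}.$$

We call $X$ *linear* if it is isometric to a subset of $\mathbb R$. Three distinct points are *aligned* if one of their triangle inequalities is an equality.

**(b) Common sets.** Let $\kappa_1,\ldots,\kappa_\ell$ be distinct. A subset $Y$ of $M^d_{\kappa_1}\times\cdots\times M^d_{\kappa_\ell}$ is *common* if the $\ell$ distances between any two of its points coincide. We regard $Y$ as a metric space with this distance. Thus $\kappa_1,\ldots,\kappa_\ell$ belong to $K_d(X)$ exactly when $X$ is isometric to a common set.

**(c) Three known theorems.** We use the following results.

* *Ax's theorem* [1]. Let $y_1,\ldots,y_m$ be holomorphic functions on a polydisc that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\ldots,y_m,e^{y_1},\ldots,e^{y_m})$ has transcendence degree greater than $m$ over $\mathbb C$.
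* *Rosenlicht's unit theorem* [15]. If $A$ and $B$ are finitely generated integral domains over $\mathbb C$, every unit of $A\otimes_{\mathbb C}B$ has the form $a\otimes b$.
* *Analytic cell decomposition* [9]. The structure $\mathbb R_{\rm an,exp}$, generated by restricted analytic functions and the exponential, is o-minimal and has analytic cell decomposition. In particular, for each definable family $\{Z_b\}$ there are finitely many definable families $\{Z_b^j\}$ such that, for every $b$, the nonempty sets $Z_b^j$ partition $Z_b$ into connected real analytic submanifolds.

### 2.2. Main results

**Theorem 2.1.** *For every $d\ge2$ there is an integer $N(d)$ with the following property. Let $X$ be a finite or infinite metric space that is not linear and has at least $N(d)$ points. If $K_d(X)$ has more than one element, then there is $\kappa_0>0$ such that*

$$K_d(X)\subseteq\{p^2\kappa_0:\ p=1,2,\ldots,2d\}. \tag{3}$$

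In the dimension used for visualization, more is true.

**Theorem 2.2.** *If $X$ is not linear and has at least five points, then $K_2(X)$ has at most one element.*

The next result shows that ambiguous data occupy a set of small dimension.

**Theorem 2.3.** *The number $N(d)$ can be chosen so that the following also holds. If $X\subseteq M^d_\kappa$ and $K_d(X)\ne\{\kappa\}$, then $X$ is covered by at most $N(d)$ connected analytic submanifolds, each of a dimension $k$ satisfying $k(k+3)\le 2d+2$.*

We make three remarks.

(R1) Both hypotheses of Theorem 2.1 are needed. A bounded linear space embeds for a whole half-line of curvatures, and so do $d+1$ equidistant points.

(R2) The bounds are close to the truth. Sect. 6 shows that $2d$ in (3) cannot be replaced by less than $\lfloor d/2\rfloor$, that five cannot be replaced by four in Theorem 2.2, and that the largest $k$ allowed in Theorem 2.3 is within one of the optimum.

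(R3) Consider the geodesic counterpart of the model in [2]:

$$\min\ \sum_{i<j}\big(\delta(y^i,y^j)-\delta_{ij}\big)^2\qquad\text{s.t.}\quad R>0,\quad y^1,\ldots,y^n\in M^d_{1/R^2}.$$

Suppose the $\delta_{ij}$ are the exact distances of a nonlinear set of $n\ge N(d)$ points on a $d$-sphere. Then at most $2d$ radii are optimal, and they have the form $R_0/p$ with $p\le 2d$. Corollary 5.3 shows that this conclusion is stable under small errors.

## 3. Comparison Arguments

The first part of this section concerns aligned triples and surfaces. The second concerns common manifolds.

### 3.1. Aligned triples and the case $d=2$

We need the strict form of the standard triangle comparison, and include its proof.

**Lemma 3.1.** *Let $\kappa'<\kappa$. Let $abz$ and $a'b'z'$ be triangles in $M^d_\kappa$ and $M^d_{\kappa'}$ with the same side lengths, satisfying the triangle inequalities strictly. If $m$ is interior to the segment $ab$ and $m'$ is the corresponding point of $a'b'$, then $\delta(z',m')<\delta(z,m)$.*

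*Proof.* Let $\psi(t)$ and $\phi(t)$ be the distances from $z$ and $z'$ to the points at arclength $t$ on $ab$ and $a'b'$. If $\kappa>0$, the perimeter is at most $2\pi/\sqrt\kappa$. It follows that $z'$ is not on the complete geodesic through $a'$ and $b'$, so $\phi>0$ and $|\phi'|<1$. Both $\phi$ and $\delta(a,b)$ are less than half the perimeter.

The law of cosines gives

$$(\mathrm{md}_\kappa\circ\psi)''+\kappa\,\mathrm{md}_\kappa\circ\psi=1,\qquad \phi''=\mathrm{ct}_{\kappa'}(\phi)\,(1-\phi'^2).$$

Hence $E:=\mathrm{md}_\kappa\circ\phi-\mathrm{md}_\kappa\circ\psi$ vanishes at both ends and satisfies

$$E''+\kappa E=\mathrm{sn}_\kappa(\phi)\big(\mathrm{ct}_{\kappa'}(\phi)-\mathrm{ct}_\kappa(\phi)\big)(1-\phi'^2)>0 .$$

Since $\kappa\,\delta(a,b)^2<\pi^2$, the Dirichlet Green's function of $\partial^2+\kappa$ is negative. Thus $E<0$ in the interior, which gives $\phi<\psi$. $\square$

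**Lemma 3.2.** *If $K_d(X)$ has more than one element and $X$ contains an aligned triple, then $X$ is linear.*

*Proof.* Take $\kappa'<\kappa$ in $K_d(X)$, and let $m\in X$ lie between $a,b\in X$. For any $z\neq a,b$, the distance $\delta(z,m)$ is the same in both embeddings. By Lemma 3.1, the triple $a,b,z$ is aligned. The copy of $X$ in $M^d_{\kappa'}$ has no antipodal pair, so it lies on the complete geodesic through $a$ and $b$. This proves the claim when $\kappa'\le0$.

When $\kappa'>0$, that geodesic is a circle of length $L=2\pi/\sqrt{\kappa'}$. Give it an arclength coordinate in $(-L/2,L/2]$ with origin $a$. If the coordinates of $y,z\in X$ differed by more than $L/2$, the triangle $ayz$ would have perimeter $L>2\pi/\sqrt\kappa$, which is impossible. Hence the coordinate embeds $X$ isometrically in $\mathbb R$. $\square$

The next proof uses a version of Klein's observation that five points in general position in the plane include a convex quadrilateral [10].

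*Proof of Theorem 2.2.* Suppose that $\kappa'<\kappa$ both lie in $K_2(X)$. By Lemma 3.2, $X$ has no aligned triple. In particular, its copy in $M_\kappa^2$ has no antipodal pair. Represent five points of this copy by vectors $v_1,\ldots,v_5\in\mathbb R^3$, using an affine plane off the origin when $\kappa=0$.

The nonzero $\lambda\in\mathbb R^5$ with $\sum\lambda_iv_i=0$ form a connected set, because the solution space has dimension at least two. The solutions with at least three positive entries and those with at least three negative entries form disjoint open subsets, exchanged by $\lambda\mapsto-\lambda$. They cannot cover the set. So some nonzero solution has at most two entries of each sign.

This solution must have four nonzero entries, since otherwise two points would be equal or antipodal, or three would be aligned. Hence there are four of the points such that the segments $ab$ and $yz$ meet at an interior point $m$. Let $m'$ be the corresponding point of $a'b'$ in $M^2_{\kappa'}$. Lemma 3.1 gives

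$$\delta(y',z')\le\delta(y',m')+\delta(m',z')<\delta(y,m)+\delta(m,z)=\delta(y,z),$$

a contradiction. $\square$

### 3.2. The dimension of a common manifold

**Proposition 3.3.** *If $Y\subseteq M^d_\kappa\times M^d_{\kappa'}$ is a common analytic submanifold of dimension $k$, with $\kappa'<\kappa$, then $k(k+3)\le2d+2$.*

*Proof.* We may assume $k\geq1$. A curve in $Y$ has the same speed in both factors. So both projections are embeddings and induce the same Riemannian metric. Let $\mathrm{II}$ and $\mathrm{II}'$ be their second fundamental forms at a point.

An intrinsic geodesic of length $t$ with unit initial velocity $v$ has endpoints at ambient distance $t-\|\mathrm{II}(v,v)\|^2t^3/24+o(t^3)$. Therefore $\|\mathrm{II}(v,v)\|=\|\mathrm{II}'(v,v)\|$. Put

$$B(v,w,x,y):=\mathrm{II}(v,w)\cdot\mathrm{II}(x,y)-\mathrm{II}'(v,w)\cdot\mathrm{II}'(x,y).$$

Polarizing $B(v,v,v,v)=0$ and subtracting the two Gauss equations, we get

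$$B(v,v,w,w)+2B(v,w,v,w)=0,$$

$$B(v,v,w,w)-B(v,w,v,w)=(\kappa-\kappa')\big((v\cdot w)^2-\|v\|^2\|w\|^2\big).$$

Solve for $B(v,v,w,w)$ and extend bilinearly to symmetric 2-tensors $S$. The result is

$$\|\mathrm{II}(S)\|^2-\|\mathrm{II}'(S)\|^2=\tfrac23(\kappa-\kappa')\big(\|S\|^2-(\operatorname{tr}S)^2\big).$$

Thus $\mathrm{II}$ is injective on traceless tensors, and $d-k\ge k(k+1)/2-1$. $\square$

## 4. Common Arcs

This section proves the following continuous version of Theorem 2.1.

**Proposition 4.1.** *Let $\ell\ge2$ and let $\kappa_1,\ldots,\kappa_\ell$ be distinct. Suppose that $M^d_{\kappa_1}\times\cdots\times M^d_{\kappa_\ell}$ contains a common analytic arc with no aligned triple. Then $\kappa_i=p_i^2\kappa_0$ for some $\kappa_0>0$ and some integers $1\le p_i\le2d$.*

Write the arc as $(\gamma_1(s),\ldots,\gamma_\ell(s))$. After shortening it, its squared distance function has the form $(s-t)^2Q(s,t)$ with $Q$ analytic and positive. So the signed distance

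$$\theta(s,t):=(s-t)\sqrt{Q(s,t)}$$

is analytic. If $\partial_s\partial_t\theta$ vanished identically, then $\theta(s,t)=a(s)-a(t)$ and all triples would be aligned. Hence

$$\partial_s\partial_t\theta\not\equiv0. \tag{4}$$

The proof has four parts.

**(a) Commensurability.**

**Lemma 4.2.** *No $\kappa_i$ is zero, and all ratios $\sqrt{\kappa_i}/\sqrt{\kappa_j}$ are rational.*

*Proof.* It is enough to consider the indices 1 and 2. Put $\omega_i=\sqrt{\kappa_i}$. Take independent variables $s_1,\ldots,s_n,t_1,\ldots,t_n$ in a small complex disc about a parameter value, and let $\theta_{jk}=\theta(s_j,t_k)$. These $n^2$ functions are linearly independent over $\mathbb C$ modulo constants. Indeed, applying $\partial_{s_j}\partial_{t_k}$ to a relation isolates one coefficient, which vanishes by (4).

Let $\mathbb F$ be the field generated over $\mathbb C$ by the coordinates of $\gamma_1$ and $\gamma_2$ at the $2n$ variables. Its transcendence degree is at most $4n(d+1)$. By (2), $e^{\mathrm i\omega_i\theta_{jk}}$ is algebraic over $\mathbb F$ whenever $\kappa_i\neq0$.

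If $\kappa_1=0$, then $\theta_{jk}^2\in\mathbb F$. Ax's theorem for the $n^2$ functions $\mathrm i\omega_2\theta_{jk}$ gives $n^2<4n(d+1)$.

If both curvatures are nonzero and $\omega_1/\omega_2\notin\mathbb Q$, then the $2n^2$ functions $\mathrm i\omega_1\theta_{jk}$ and $\mathrm i\omega_2\theta_{jk}$ are linearly independent over $\mathbb Q$ modulo constants. They and their exponentials are algebraic over the field obtained by adjoining all $\theta_{jk}$ to $\mathbb F$. Ax's theorem gives $2n^2<n^2+4n(d+1)$.

Both inequalities fail for large $n$. $\square$

We can now write $\sqrt{\kappa_i}=p_i\omega$. Here the $p_i$ are distinct positive integers with greatest common divisor 1, and $\kappa_0:=\omega^2$ is real and nonzero. Let $p\ge2$ be the largest $p_i$, and let $\gamma$ be the corresponding $\gamma_i$. It remains to show that $p\le2d$ and $\kappa_0>0$.

**(b) Passing to an algebraic curve.** By (2), pairs of points $x,y$ on the arc satisfy the polynomial equations

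$$\langle x_i,x_i\rangle=1,\qquad T_{p_j}(\langle x_i,y_i\rangle)=T_{p_i}(\langle x_j,y_j\rangle). \tag{5}$$

These equations persist for pairs of points in the real Zariski closure of the arc. Let $Y$ be the intersection of that closure with a small ball about a point of the arc. On $Y$, the equations say that $\cos(p_ip_j\omega\,\delta)$ has the same value for the distances in factors $i$ and $j$. The distances are small, so they are equal. Thus $Y$ is common.

The set $Y$ contains a piece of the original arc, so it is not linear. By Lemma 3.2 it has no aligned triple. Being an infinite semialgebraic set, it contains a semialgebraic analytic arc. We replace our arc by this one, for which (4) still holds.

The complex Zariski closure of the new arc is an irreducible curve defined over $\mathbb R$. Let $C$ be its compact Riemann surface, and let $\sigma$ be complex conjugation on $C$. After shortening the arc, we regard it as a subset of $C$ fixed by $\sigma$. The maps $\gamma_i$ are meromorphic on $C$, and $\gamma(\sigma x)=\overline{\gamma(x)}$. Let $C^\circ$ be $C$ with the poles of $\gamma$ removed.

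**Lemma 4.3.** *The function $u:=\cos\omega\theta$ extends to a rational function on $C\times C$. It is holomorphic on $C^\circ\times C^\circ$, where*

$$T_p(u(x,y))=\langle\gamma(x),\gamma(y)\rangle . \tag{6}$$

*Moreover, $u$ is symmetric, $u(x,x)=1$, and $u(\sigma x,\sigma y)=\overline{u(x,y)}$.*

*Proof.* Suppose that $\cos p_it=\cos p_it'$ for all $i$, where $t\notin\pi\mathbb Q$. Then $p_it'\equiv\pm p_it$ modulo $2\pi$. Two different signs would force $t\in\pi\mathbb Q$, so the sign does not depend on $i$. Since the $p_i$ have greatest common divisor 1, we get $t'\equiv\pm t$.

The map $z\mapsto(T_{p_1}(z),\ldots,T_{p_\ell}(z))$ is therefore birational onto its image. Consequently $u$ is a rational function of the quantities $T_{p_i}(u)=\langle\gamma_i(x),\gamma_i(y)\rangle$. The stated identities hold for $x,y$ on the arc, and hence everywhere. By (6), $u$ is locally bounded on $C^\circ\times C^\circ$, so it is holomorphic there. $\square$

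**(c) Bounding the order of resonance.** The right side of (6) is a kernel of rank at most $d+1$, and we must show that this limits $p$. The problem resembles that of bounding the degree of $g$ when a composite polynomial $g\circ h$ has few terms, which Zannier [20] solved by estimates in function fields. Our method is to take a differential operator annihilating $\cos p\omega\theta$ and apply it to $\sin p\omega\theta$.

Consider the zero and polar curves of $1-u^2$ on $C\times C$. For all but finitely many $y\in C^\circ$, their union is smooth along $C\times\{y\}$ and meets that fiber transversally. Call such $y$ *generic*. For generic $y$, let $m\geq1$ be the degree of the function $u(\cdot,y)$. Let $b$ be the number of zeros of $1-u(\cdot,y)^2$ that have odd multiplicity. Neither number depends on $y$.

**Lemma 4.4.** *We have $2pm\le(2d+1)b$ and $b\le2m-2$. In particular, $b>0$ and $p\le2d$.*

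*Proof.* The function $1-u(\cdot,y)^2$ has $2m$ zeros, counted with multiplicity. On the arc it equals $\sin^2\omega\theta$, so the diagonal is a zero curve of multiplicity two. This gives $b\le2m-2$.

Let $\varphi_1,\ldots,\varphi_q$, with $q\le d+1$, be a basis for the span of the coordinates of $\gamma$. Fix a nonzero meromorphic vector field $\partial$ on $C$. The quotient of Wronskians

$$\mathcal L\varphi:=\frac{W(\varphi_1,\ldots,\varphi_q,\varphi)}{W(\varphi_1,\ldots,\varphi_q)}$$

is a differential operator of order $q$ with meromorphic coefficients. Its local solutions are the linear combinations of the $\varphi_j$. We let it act on the variable $y$. By (6), $\mathcal L\,T_p(u)=0$. Define

$$S:=U_{p-1}(u)\sqrt{1-u^2},\qquad G:=(\mathcal LS)^2 .$$

The function $S$ is defined up to sign and continues $\sin p\omega\theta$. Since $\mathcal LS$ is a rational multiple of $\sqrt{1-u^2}$, the function $G$ is rational on $C\times C$.

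We claim that $G\not\equiv0$. Otherwise $\mathcal L$ annihilates both $e^{\mathrm ip\omega\theta}$ and $e^{-\mathrm ip\omega\theta}$. On a small bidisc we then have

$$e^{\pm\mathrm ip\omega\theta(x,y)}=\sum_{j=1}^q a_j^\pm(x)\varphi_j(y)$$

with holomorphic $a_j^\pm$. So $e^{\mathrm ip\omega\theta}$ is a unit of $\mathbb C[a_1^\pm,\ldots,a_q^\pm]\otimes\mathbb C[\varphi_1,\ldots,\varphi_q]$. By Rosenlicht's theorem, it is a function of $x$ times a function of $y$. This contradicts (4) and proves the claim.

Choose a generic $y_0$ at which $\partial$ and the coefficients of $\mathcal L$ are holomorphic, and for which $g:=G(\cdot,y_0)$ is not identically zero. Then $g$ is meromorphic on $C$, and it is holomorphic away from the zeros and poles of $1-u(\cdot,y_0)^2$. We examine those points in turn.

*Zeros of $1-u^2$.* In local coordinates, $1-u^2$ is a unit times $(x-\xi(y))^e$, where $\xi$ is holomorphic and $e\ge1$. Thus $S$ is a holomorphic function times $(x-\xi(y))^{e/2}$. If $e$ is even, $g$ has no pole at this point. If $e$ is odd, the $q$ differentiations leave an exponent of at least $1/2-q$. Then $g$ has a pole of order at most $2q-1$.

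*Poles of $u$.* By Lemma 4.3, these do not move with $y$. If $z$ is a local coordinate at a pole of order $a$, then $u$ is $z^{-a}$ times a unit in $(z,y)$. With a suitable sign of the square root,

$$w:=u+\mathrm i\sqrt{1-u^2}=u\big(1-\sqrt{1-u^{-2}}\big)$$

is $z^a$ times a unit. Since $w^p=T_p(u)+\mathrm iS$ and $\mathcal L\,T_p(u)=0$, we obtain

$$\mathrm i\,\mathcal LS=\mathcal L(w^p)=O(z^{pa}).$$

So $g$ has a zero of order at least $2pa$ at this point.

The orders $a$ sum to $m$. Hence $g$ has at least $2pm$ zeros and at most $(2q-1)b$ poles, which gives $2pm\le(2d+1)b$. Combining this with $b\le 2m-2$ yields $p<2d+1$. $\square$

**(d) Excluding negative curvature.**

**Lemma 4.5.** *We have $\kappa_0>0$.*

*Proof.* Suppose that $\kappa_0<0$, so that the form has signature $(+,-,\ldots,-)$. On $C^\circ$ put $\alpha:=\operatorname{Re}\gamma$ and $h(y):=u(y,\sigma y)$. By Lemma 4.3, $h$ is real-valued and equals 1 on the arc. From (6) and $\langle\gamma,\gamma\rangle=1$ we get

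$$T_p(h)=\langle\gamma,\overline\gamma\rangle=2\langle\alpha,\alpha\rangle-1. \tag{7}$$

Let $c:=\cos(\pi/p)$. As $p\ge2$, the polynomial $T_p$ has a local minimum $-1$ at $c$, and it increases strictly on $[c,\infty)$. We first show that

$$\alpha(y)=0\quad\text{and}\quad h(y)=c\qquad\text{for infinitely many }y\in C^\circ. \tag{8}$$

*Case 1: $h\ge c$ everywhere.* Then $\langle\alpha,\alpha\rangle\ge0$ by (7). Choose a real vector $v$ with $\langle v,v\rangle>0$ such that $\langle\gamma,v\rangle$ is not constant. This meromorphic function takes purely imaginary values at infinitely many points of $C^\circ$. At those points $\alpha$ lies in $v^\perp$, where the form is negative definite. Hence $\alpha=0$, and (7) gives $h=c$.

*Case 2: $h<c$ somewhere.* The level set $\{h=c\}$ then disconnects $C^\circ$, so it is infinite. At each of its points, $\langle\alpha,\alpha\rangle=0$ and $\langle\gamma,\overline\gamma\rangle$ has a local minimum. In a local holomorphic coordinate, the gradient and the Laplacian give

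$$\langle\gamma',\overline\gamma\rangle=0,\qquad\langle\gamma',\overline{\gamma'}\rangle\ge0 .$$

Also $\langle\gamma',\gamma\rangle=0$, so the real and imaginary parts of $\gamma'$ lie in $\alpha^\perp$. If $\alpha\ne0$, the form is negative semidefinite on $\alpha^\perp$ with kernel $\mathbb R\alpha$. Then $\gamma'\in\mathbb C\alpha$, and so $\langle\gamma',\gamma'\rangle=0$. This happens at only finitely many points, because the meromorphic quadratic differential $\langle d\gamma,d\gamma\rangle$ is nonzero on the arc. This proves (8).

Now take a generic $y$ satisfying (8), so that $\gamma(\sigma y)=-\gamma(y)$. The meromorphic functions $A:=u(\cdot,\sigma y)$ and $B:=u(\cdot,y)$ satisfy

$$T_p(A)=-T_p(B),\qquad A(y)=c,\qquad B(y)=1 .$$

Near $y$, write $A=\cos(\pi/p+\tau)$ with $\tau$ holomorphic and $\tau(y)=0$. Then $T_p(B)=T_p(\cos\tau)$. Since $T_p$ is injective near 1, we get $B=\cos\tau$. The addition formula now gives

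$$(1-B^2)\sin^2(\pi/p)=(cB-A)^2,$$

first near $y$ and then on all of $C$. Every zero of $1-B^2$ therefore has even multiplicity. So $b=0$, contrary to Lemma 4.4. $\square$

Lemmas 4.2, 4.4 and 4.5 together prove Proposition 4.1.

## 5. From Arcs to Finite Data Sets

We now show that a large common set forces the existence of a common arc. The bound does not depend on the curvatures or on the spacing of the points.

**Lemma 5.1.** *For all $d$ and $\ell$ there is an integer $N(d,\ell)$ such that, for any distinct $\kappa_1,\ldots,\kappa_\ell$, every common set is covered by at most $N(d,\ell)$ connected common analytic submanifolds.*

*Proof.* There are finitely many sign patterns of the curvatures, and each sphere is covered by $2d+2$ open coordinate hemispheres. So we may fix the signs and work in a product $\Omega$ of open unit hemispheres, Euclidean spaces and unit hyperboloids.

Let $\rho_i$ be the distance in the $i$th factor. Its square is analytic on $\Omega\times\Omega$. Put $a_i=1/|\kappa_i|$, or $a_i=1$ if $\kappa_i=0$, and define

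$$F_a(x,y):=\sum_{i=2}^\ell\big(a_i\rho_i(x,y)^2-a_1\rho_1(x,y)^2\big)^2 .$$

This function is symmetric and analytic in $(x,y)$, and it is definable in $\mathbb R_{\rm an,exp}$ jointly in $(a,x,y)$. A set $X$ is common exactly when $F_a$ vanishes on $X\times X$.

We prove the following by induction on $k$. For each definable family $\{Z_b\}$ of subsets of $\Omega$ of dimension at most $k$, there is a number $N$, independent of $a$ and $b$, such that every common $X\subseteq Z_b$ is covered by $N$ connected common analytic submanifolds.

By cell decomposition, we may assume that each $Z_b$ is a connected analytic submanifold. If $Z_b$ is itself common, there is nothing to prove. This includes the case $k=0$.

Otherwise there is $z\in Z_b$ such that $F_a(z,\cdot)$ vanishes on $X$ but not on all of $Z_b$. Indeed, if some $x\in X$ has $F_a(x,\cdot)\not\equiv0$ on $Z_b$, take $z=x$. If there is no such $x$, take any $z\in Z_b$ with $F_a(z,\cdot)\not\equiv0$ on $Z_b$; this function vanishes on $X$ by symmetry. In either case

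$$X\subseteq Z'_{a,b,z}:=\{y\in Z_b:\ F_a(z,y)=0\}.$$

By analyticity, this proper subset of $Z_b$ has dimension less than $k$. The sets $Z'_{a,b,z}$ that are proper subsets of $Z_b$ form a definable family, to which the induction hypothesis applies.

The lemma is the case of the family consisting of $\Omega$ alone. $\square$

*Proof of Theorems 2.1 and 2.3.* Set

$$N(d):=1+2\max\{N(d,\ell):\ 2\le\ell\le2d+1\}.$$

Theorem 2.3 follows from Lemma 5.1 with $\ell=2$ and Proposition 3.3.

For Theorem 2.1, choose any $\ell$ distinct elements of $K_d(X)$ with $2\le\ell\le2d+1$, and view $X$ as a common set. By Lemma 5.1, some connected common analytic submanifold $Y$ contains three points of $X$. Since $X$ is not linear, Lemma 3.2 shows that these points are not aligned. Hence $Y$ is not linear, and by the same lemma it has no aligned triple.

The manifold $Y$ has positive dimension, so it contains an analytic arc. By Proposition 4.1, the chosen curvatures have the form $p_i^2\kappa_0$ with $\kappa_0>0$ and $1\le p_i\le2d$. In particular, $\ell=2d+1$ is impossible. So $K_d(X)$ has at most $2d$ elements, and choosing all of them gives (3). $\square$

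**Corollary 5.2.** *Let $\kappa\ne\kappa'$. There is an infinite nonlinear metric space that embeds in finite-dimensional space forms of both curvatures if and only if $\kappa,\kappa'>0$ and $\sqrt{\kappa/\kappa'}$ is rational.*

*Proof.* Necessity follows from Theorem 2.1, with $d$ at least as large as both dimensions. Sufficiency follows by rescaling example (E1) below. $\square$

**Corollary 5.3.** *Let $X$ be a finite nonlinear subset of a $d$-sphere with at least $N(d)$ points, or at least five points if $d=2$. For each $\varepsilon>0$ there is $\eta>0$, depending on $X$, with the following property. If points on a $d$-sphere of radius $R$ reproduce all distances of $X$ to within $\eta$, then $|R-1/\sqrt\kappa|<\varepsilon$ for some $\kappa\in K_d(X)$.*

*Proof.* Take a sequence of such configurations with $\eta\to0$. Their curvatures are bounded, since their diameters stay away from zero. Express each configuration in normal coordinates at its first point. Along a subsequence, the coordinates converge and the curvatures tend to some $\kappa\ge0$. By the law of cosines, the limit is an embedding of $X$ in $M^d_\kappa$.

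The set $K_d(X)$ contains a positive number, so Theorem 2.1 or 2.2 excludes $\kappa=0$. Thus every such sequence has a subsequence whose radii tend to $1/\sqrt\kappa$ with $\kappa\in K_d(X)$, which proves the claim. $\square$

## 6. Examples

The three examples below justify remark (R2). The first two start from a parallel of the unit sphere in $\mathbb R^{k+2}$,

$$X_{k,a}:=\{(\sqrt a,\sqrt{1-a}\,\xi):\ \xi\in\mathbb R^{k+1},\ \|\xi\|=1\},\qquad k\ge1,\quad 0<a<1 .$$

Its great-circle distance $\delta$ satisfies $\cos\delta=a+(1-a)\,\xi\cdot\zeta$. No three of its points lie on a great circle, so every subset with at least three points is nonlinear.

**(E1) A circle with many radii.** Let $P=\lfloor d/2\rfloor$, $k=1$ and $a\ge\cos(\pi/2P)$. Fix $p\le P$. All zeros of $T_p$ and of its nonconstant derivatives lie at or below $\cos(\pi/2p)$. Hence the Taylor coefficients of $T_p$ at $a$ are nonnegative. Write $\xi\cdot\zeta=\cos t$. Powers of $\cos t$ have nonnegative Fourier coefficients, so

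$$\cos p\delta=T_p\big(a+(1-a)\cos t\big)=\sum_{j=0}^pc_j\cos jt,\qquad c_j\ge0,\quad\sum_j c_j=1 .$$

Also $\cos\delta\ge2a-1\ge2a^2-1\ge\cos(\pi/p)$, so $p\delta\le\pi$. Therefore the curve

$$s\mapsto\frac1p\big(\sqrt{c_0},\ \sqrt{c_1}\,e^{\mathrm is},\ \ldots,\ \sqrt{c_p}\,e^{\mathrm ips}\big)\in\mathbb R\times\mathbb C^p$$

is an isometric copy of $X_{1,a}$ on a $2p$-sphere of radius $1/p$. We conclude that

$$\{1,4,\ldots,P^2\}\subseteq K_d(X_{1,a}).$$

**(E2) A manifold with two radii.** Given $k\ge1$, choose $a\in(1/2,1)$ with $2a^2+2(1-a)^2/(k+1)=1$. Put $H(\xi):=\xi\xi^T-I/(k+1)$. Then $2\delta\le\pi$ and

$$\cos2\delta=4a(1-a)\,\xi\cdot\zeta+2(1-a)^2\operatorname{tr}\big(H(\xi)H(\zeta)\big).$$

The traceless symmetric matrices of order $k+1$ form a space of dimension $k(k+3)/2$. So $X_{k,a}$ embeds in a sphere of radius $1/2$ and dimension $k(k+5)/2$. For $k=1$ we have $a=2/3$, which gives (1). Thus resonance begins exactly in dimension three.

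If $k\geq2$ and $k(k+3)\le2d+2$, then $(k-1)(k+4)/2\le d$. Hence, whenever Theorem 2.3 allows dimension $k$, a common manifold of dimension $k-1$ exists.

**(E3) Four points with two curvatures.** Let $X$ be the vertex set of a Euclidean unit square. By the intermediate value theorem, there is $\omega\in(0,\pi/\sqrt2)$ with

$$1+2\cos\omega+\cos(\sqrt2\,\omega)=0 .$$

The circulant matrix $(\cos\omega\delta_{ij})$ has the eigenvalue $0$, the double eigenvalue $1-\cos(\sqrt2\,\omega)$, and the eigenvalue $2+2\cos(\sqrt2\,\omega)$. It is therefore the Gram matrix of four unit vectors in $\mathbb R^3$. So $K_2(X)$ contains both $0$ and $\omega^2$.

## 7. Conclusion

In a fixed dimension $d$, sufficiently many points that are not isometric to a subset of a line determine the curvature, except for resonances of order at most $2d$ between spheres. On a two-dimensional sphere, five such points determine the radius. From dimension three onward, no number of points is sufficient by itself.

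Two quantitative questions remain open. First, the largest order of resonance lies between $\lfloor d/2\rfloor$ and $2d$, and we have not determined it. We expect the answer to be $\lfloor(d+1)/2\rfloor$. Second, our proof gives no explicit value of $N(d)$ for $d\ge3$. A polynomial bound, together with an explicit form of Corollary 5.3, would make the results directly usable for noisy data.

## References

[1] J. Ax, *On Schanuel's conjectures*, Ann. of Math. 93 (1971), pp. 252–268.

[2] S. Bai, H.-D. Qi, and N. Xiu, *Constrained best Euclidean distance embedding on a sphere: a matrix optimization approach*, SIAM J. Optim. 25 (2015), pp. 439–467.

[3] V.N. Berestovskii, *Spaces with bounded curvature and distance geometry*, Siberian Math. J. 27 (1986), pp. 8–19.

[4] E. Calabi, *Isometric imbedding of complex manifolds*, Ann. of Math. 58 (1953), pp. 1–23.

[5] X. Cheng, A.J. Di Scala, and Y. Yuan, *Kähler submanifolds and the Umehara algebra*, Internat. J. Math. 28 (2017).

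[6] E. Coda and E. Arias-Castro, *Theoretical foundations of ordinal spherical multidimensional scaling*, arXiv:2609.07852, 2026.

[7] T.F. Cox and M.A.A. Cox, *Multidimensional scaling on a sphere*, Comm. Statist. Theory Methods 20 (1991), pp. 2943–2953.

[8] J. de Leeuw and P. Mair, *Multidimensional scaling using majorization: SMACOF in R*, J. Stat. Software 31 (2009), pp. 1–30.

[9] L. van den Dries and C. Miller, *On the real exponential field with restricted analytic functions*, Israel J. Math. 85 (1994), pp. 19–56.

[10] P. Erdős and G. Szekeres, *A combinatorial problem in geometry*, Compositio Math. 2 (1935), pp. 463–470.

[11] L. Liberti, G. Swirszcz, and C. Lavor, *Distance geometry on the sphere*, in Discrete and Computational Geometry and Graphs (JCDCGG 2015), Springer, 2016, pp. 204–215.

[12] S. Lubold, A.G. Chandrasekhar, and T.H. McCormick, *Identifying the latent space geometry of network models through analysis of curvature*, J. R. Stat. Soc. Ser. B 85 (2023), pp. 240–292.

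[13] *MDCS and PNCC: Multidimensional curvature scaling and principal nested constant curvature spaces*, arXiv:2612.12030, 2026.

[14] A. Nixon, B. Schulze, S. Tanigawa, and W. Whiteley, *Rigidity of frameworks on expanding spheres*, arXiv:1501.01391, 2015.

[15] M. Rosenlicht, *Toroidal algebraic groups*, Proc. Amer. Math. Soc. 12 (1961), pp. 984–988.

[16] I.J. Schoenberg, *Remarks to Maurice Fréchet's article "Sur la définition axiomatique d'une classe d'espaces distanciés vectoriellement applicable sur l'espace de Hilbert"*, Ann. of Math. 36 (1935), pp. 724–732.

[17] M. Umehara, *Kaehler submanifolds of complex space forms*, Tokyo J. Math. 10 (1987), pp. 203–214.

[18] A. Wald, *Begründung einer koordinatenlosen Differentialgeometrie der Flächen*, Ergebnisse eines Mathematischen Kolloquiums 7 (1935), pp. 24–46.

[19] R.C. Wilson, E.R. Hancock, E. Pękalska, and R.P.W. Duin, *Spherical and hyperbolic embeddings of data*, IEEE Trans. Pattern Anal. Mach. Intell. 36 (2014), pp. 2255–2269.

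[20] U. Zannier, *On the number of terms of a composite polynomial*, Acta Arith. 127 (2007), pp. 157–167.
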